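# The Exact Cost of General Purpose Learning from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harrington's machine learns every computable function, in the sense that almost all of its conjectures are wrong at only finitely many arguments. Case, Chen and Jain called such machines *general purpose* and asked how often their conjectures must be wrong about the near future. With exact data, the number of these mistakes can be made to grow as slowly as any unbounded nondecreasing computable function. We determine this number, with its exact constant, when the function is observed through a known memoryless noisy channel with rational probabilities and finitely many possible observations. A prediction that does not halt counts as a mistake.

Suppose each value of a computable $\{0,1\}$-valued function is flipped independently with probability $p$, where $0<p<1/2$. A machine with an oracle for the halting problem can almost surely predict all but finitely many values. For machines without an oracle, the optimal almost sure bound on the mistakes among the first $n$ predictions is

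$$(1+o(1))\,\frac{\sqrt{p(1-p)}}{1-2p}\,\sqrt{2n\ln\ln n}.$$

One general purpose machine meets this bound on all computable functions, and no machine has a smaller constant. We find the corresponding constant for every finite channel. We also find the exact asymptotic squared error for every computably compact family of observation laws bounded away from zero, among machines whose predictions halt with density one.

## 1 Introduction

In inductive inference a machine reads the values $f(0),f(1),\ldots$ of a computable function and conjectures programs for it. No machine converges to a correct program for every $f$ [Gol67]. Harrington showed, however, that one machine can, for every $f$, eventually output only programs that differ from $f$ at finitely many places [CS83]. This criterion is called $\mathbf{Bc}^*$-identification.

The finitely many errors might lie exactly where a conjecture is going to be used, just beyond the data. Case, Chen and Jain [CCJ99] proved that, for some functions, this must happen infinitely often. They also proved that the bad occasions can be given density zero. Their proof gives any unbounded nondecreasing computable bound on the number of such occasions. So with exact data, general purpose learning costs very little.

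Their argument needs a wrong prediction to be refuted by the next observation. With noisy data a wrong program can only be refuted statistically. Comparing it with a correct program would refute it quickly, but the correct program may be very slow, and the learner cannot tell a slow program from one that never halts. We compute the resulting cost.

Suppose the value $a$ is observed as a sample from a known distribution $Q_a$. For finitely many values with distinct distributions, let $1/\kappa$ be the least $\chi$-distance from some $Q_a$ to a mixture of the others. We prove the following.

* $\mathbf{Bc}^*$-identification of all computable functions remains possible almost surely. With an oracle for the halting problem, finitely many near future mistakes suffice (Theorem 4).
* Every machine without an oracle has, on some computable function and with positive probability, a mistake count $L_n$ with $\limsup L_n/\sqrt{2n\ln\ln n}\ge\kappa$. If $\kappa$ is finite, a single general purpose machine has $\limsup L_n/\sqrt{2n\ln\ln n}\le\kappa$ almost surely on every computable function (Theorem 13).

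Thus noise alone costs boundedly many mistakes and computability alone costs an arbitrarily slowly growing number. When $0<\kappa<\infty$, the two together cost $\kappa\sqrt{2n\ln\ln n}$. The constant does not depend on the size or running time of the target program.

The method also treats infinite families $(Q_a)$ under squared error. For each computably compact family bounded away from zero, the optimal cost among machines that answer with density one is $(1+o(1))\,n\,\Omega(2\ln\ln n/n)$, where $\Omega$ is an explicit concave function of the family (Theorem 15). Every exponent $1-1/(2q)$ with $q\ge1$ an integer occurs. We also solve the problem of predicting a computable sequence of coin biases from $k\ge2$ tosses of each coin (Theorem 19).

Prediction by partial functions, and prediction with a prescribed frequency, go back to [Pod74]. Belot [Bel20] gives impossibility results for total forecasters. Leshem [Les26] treats primitive recursive signals in noise, where every candidate program halts. Bienvenu, Figueira, Monin and Shen [BFMS18] show that computable measures cannot be identified, and give a weak positive result resembling Harrington's. To our knowledge, the optimal rate for all computable functions under noise was not previously known.

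Several ingredients are borrowed. Theorem 4 combines Harrington's device with a minimum description length argument as in [BC91]. The slowly growing pool of programs and the diagonalization by finite extensions follow [CCJ99]. Hiding about $\sqrt n$ changes in noise, with a $\chi^2$ constant, is the square root law of covert communication [BGT13, WWZ16]. Iterated logarithms in sequential testing appear in [Far64, DR67], and statistical rates given by a modulus appear in [DL91].

The main difficulty lies in the upper bound. Unboundedly many wrong programs may mislead the learner in turn, and testing them separately would multiply the cost by an unbounded factor. Our machine pays the iterated logarithm for only one of them at each scale.

## 2 Notation and Preliminaries

We write $N$ for the natural numbers and $\varphi_0,\varphi_1,\ldots$ for an acceptable programming system. Intervals are intervals of integers unless the context says otherwise. The norm $\|\cdot\|$ is Euclidean, $\delta_a$ is the point mass at $a$, and "a.s." means almost surely. Put $\lambda(n)=\sqrt{2n\ln\ln n}$ for $n\ge3$.

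We use the following standard facts; see [Wil91, Hoe63, Sio58].

* *Ville's inequality.* A nonnegative supermartingale starting at $1$ reaches $K$ with probability at most $1/K$.
* *Lévy's Borel–Cantelli lemma.* If events $E_k$ are adapted to a filtration $(\mathcal F_k)$, then a.s. finitely many of them occur iff $\sum_kP(E_k\mid\mathcal F_{k-1})<\infty$.
* *Hoeffding's inequality.* A sum of at most $\ell$ independent variables, each lying in an interval of length $w$, falls at least $v$ below its mean with probability at most $\exp(-2v^2/(\ell w^2))$.
* *The minimax theorem.* Maximum and minimum commute for a continuous concave–convex function on a product of compact convex sets.

### 2.1 Learning through a Channel

**Definition 1** A *channel* consists of a recursive set $A$ of at least two *values*, a finite set $B$ of *observations*, rational distributions $Q_a$ on $B$ computable from $a\in A$, and a metric $d\le1$ on $A$ whose square is rational and computable. We require that, for some $\gamma>0$ and all $a,b\in A$,

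$$\sum_{y\in B}\sqrt{Q_a(y)Q_b(y)}\le e^{-\gamma d^2(a,b)}. \tag{1}$$

(a) The channel is *finite* if $A$ is finite and $d(a,b)=1$ for $a\ne b$. Then (1) says that the $Q_a$ are distinct.

(b) The channel is *regular* if $d^2(a,b)=\frac12\|Q_a-Q_b\|^2$, all $Q_a(y)$ are at least some rational $\pi>0$, and a finite $\varepsilon$-net of $(A,d)$ can be computed from each rational $\varepsilon>0$. Then (1) holds with $\gamma=1/4$.

We write $E_a$ for expectation under $Q_a$. An output outside $A$ is treated as undefined. A *target* is a total computable $f:N\to A$. Its *data* are independent variables $Y_t$ with laws $Q_{f(t)}$, and $Y[t]=(Y_0,\ldots,Y_{t-1})$. A *machine* $\mathbf M$ is a total computable map from finite data sequences to programs.

**Definition 2** Let $\mathrm{loss}(u,b)=d^2(u,b)$ if $u$ is defined, and let it be $1$ otherwise. For $z\in N$, put

$$L^z_n(\mathbf M,f)=\sum_{t<n}\mathrm{loss}\bigl(\varphi_{\mathbf M(Y[t])}(t+z),\,f(t+z)\bigr).$$

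(a) $\mathbf M$ is *general purpose* if, for every target $f$, a.s. $\sum_x\mathrm{loss}(\varphi_{\mathbf M(Y[t])}(x),f(x))<\infty$ for all but finitely many $t$.

(b) $\mathbf M$ is *responsive at $z$* if, for every target, a.s. the set of $t$ with $\varphi_{\mathbf M(Y[t])}(t+z)$ undefined has density zero.

For a finite channel, $L_n^z$ counts mistakes and (a) is almost sure $\mathbf{Bc}^*$-identification of every target. A machine that is not responsive at $z$ has $\limsup L_n^z/n>0$ with positive probability on some target.

Below, $\nu$ ranges over finitely supported distributions on $A$, and $Q_\nu=\sum_b\nu(b)Q_b$. We write $E_\nu$ for expectation under $Q_\nu$.

**Definition 3** Put

$$D(a,\nu)=\sum_b\nu(b)\,d^2(a,b),\qquad \chi^2(a,\nu)=\sum_y\frac{(Q_\nu(y)-Q_a(y))^2}{Q_a(y)},$$

where $0/0=0$ and a positive number divided by $0$ is $\infty$.

(a) For a finite channel, define $\kappa\in[0,\infty]$ by $1/\kappa=\min\{\chi(a,\nu)\mid a\in A,\ \nu(a)=0\}$.

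(b) For a regular channel and $r>0$, let $\Omega(r)$ be the supremum of $\sum_i\theta_iD(a_i,\nu_i)$ over finite convex combinations with $\sum_i\theta_i\chi^2(a_i,\nu_i)\le r$.

Replacing $\nu$ by $\theta\nu+(1-\theta)\delta_a$, where $0<\theta\le1$, multiplies both $D$ and $\chi$ by $\theta$. We call this *dilution*.

## 3 General Purpose Machines and Their Mistakes under Noise

Noise is no obstacle in the distant future, or for a learner that can solve the halting problem.

**Theorem 4** *Every channel has a general purpose machine. It also has a machine with an oracle for the halting problem such that $\sup_nL_n^z<\infty$ a.s., for every target and every $z$.*

PROOF. Among the $i\le t$ with $\varphi_i$ defined on $[0,t)$, let $i(t)$ be the least one maximizing $2^{-i}\prod_{x<t}Q_{\varphi_i(x)}(Y_x)$. Let $i(t)=0$ if there is none.

Fix a target $f=\varphi_e$. Put

$$Z_i(t)=\prod_{x<t}\frac{Q_{\varphi_i(x)}(Y_x)}{Q_{f(x)}(Y_x)},$$

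with $Z_i(t)=0$ if some required value is undefined. This is a nonnegative supermartingale. For $t\ge e$ we have $Z_{i(t)}(t)\ge2^{i(t)-e}$. By Ville's inequality and Borel–Cantelli, $i(t)$ a.s. takes only finitely many values.

If $\varphi_i$ is not total, then $Z_i(t)$ is eventually $0$. If it is total and $\sum_xd^2(\varphi_i(x),f(x))=\infty$, then $E\sqrt{Z_i(t)}\to0$ by (1), so the almost sure limit of $Z_i(t)$ is again $0$. Hence a.s. $i(t)$ eventually lies in a finite set of total programs, each of finite total loss. The oracle machine outputs $i(t)$.

The machine without an oracle outputs the following program. On input $x$, perform the maximization among those $i\le t$ that halt on all of $[0,t)$ within $x$ steps, and run the winner on $x$. This program agrees with $\varphi_{i(t)}$ at all large $x$. □

In the near future, a target can hide changes in the noise. The next definition describes how much it can hide.

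**Definition 5** A *disguise* assigns to every large $n$ and every $t<n$ a value $a_{n,t}$, a distribution $\nu_{n,t}$ and a rational $\rho_{n,t}\ge0$. The $a_{n,t}$ and $\rho_{n,t}$ must be computable from $(n,t)$. With $\rho_n=\sum_{t<n}\rho_{n,t}$, we require:

(D1) $\sum_{t<n}\chi^2(a_{n,t},\nu_{n,t})\le(2+o(1))\ln\ln n$.

(D2) $Q_{\nu_{n,t}}(y)/Q_{a_{n,t}}(y)\to1$, uniformly in $t<n$ and in $y$ with $Q_{a_{n,t}}(y)>0$.

(D3) $D(u,\nu_{n,t})\ge\rho_{n,t}$ for every $u\in A$.

(D4) $\rho_n\to\infty$ and $n\sum_{t<n}\rho_{n,t}^2=O(\rho_n^2)$.

**Theorem 6** *Suppose a channel has a disguise and $\mathbf M$ is responsive at $z$. Then there is a target $f$ such that a.s. $\limsup_nL_n^z(\mathbf M,f)/\rho_n\ge1$.*

PROOF. The machine that runs $\mathbf M$ after discarding the last $z$ observations is responsive at $0$, and its $L_n^0$ is at most $z+L^z_n(\mathbf M,f)$. So assume $z=0$. Call $t$ *answered* if $\varphi_{\mathbf M(Y[t])}(t)$ is defined. Let $V_n$ be the loss incurred at answered times below $n$. Its law depends only on $\tau=(f(0),\ldots,f(n-1))$, and we write $P_\tau$ accordingly.

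**Claim 7** *For every finite sequence $\sigma$ of values and every $\varepsilon\in(0,1/4)$, there is a proper extension $\tau$ of $\sigma$, of some length $n$, with*

$$P_\tau\bigl(V_n>(1-3\varepsilon)\rho_n\bigr)>1-\varepsilon. \tag{2}$$

PROOF. By (D4) and Cauchy–Schwarz, there is an integer $R\ge2$ such that, for large $n$, any set of at most $2n/R$ times contributes at most $\varepsilon\rho_n$ to $\rho_n$. Put $n_k=R^k$ and $I_k=[n_{k-1},n_k)$. Let $f_0$ be a target extending $\sigma$ with $f_0(t)=a_{n_k,t}$ for all large $k$ and all $t\in I_k$. Let $P_0$ be the law of its data.

Let $E_k$ be the event that more than $n_k/R$ times in $I_k$ are unanswered, and let $p_k=P_0(E_k\mid Y[n_{k-1}])$. Since $\mathbf M$ is responsive, a.s. only finitely many $E_k$ occur. By Lévy's lemma, a.s.

$$\sum_k\frac{\mathbf 1[p_k>1/\ln n_k]}{\ln n_k}\le\sum_kp_k<\infty .$$

On the other hand $\sum_k1/\ln n_k=\infty$. Divide the partial sums on the left by those of this divergent series and take expectations. Bounded convergence gives

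$$\liminf_kP_0(p_k>1/\ln n_k)=0. \tag{3}$$

Let $k\to\infty$ along a subsequence realizing (3), and write $n=n_k$.

Choose a random sequence $h$ of length $n$ as follows. It agrees with $f_0$ before $I_k$. Its values at $t\in I_k$ are independent, with laws $\nu'_t=(1-\varepsilon)\nu_{n,t}+\varepsilon\delta_{a_{n,t}}$. Let $P_1$ be the joint law of $h$ and its data. The logarithm of the likelihood ratio of the data under $P_1$ and $P_0$ is

$$\Lambda=\sum_{t\in I_k}\ln(1+u_t(Y_t)),\qquad u_t=Q_{\nu'_t}/Q_{a_{n,t}}-1.$$

Under $Q_{a_{n,t}}$, the function $u_t$ has mean $0$ and second moment $(1-\varepsilon)^2\chi^2(a_{n,t},\nu_{n,t})$. It tends to $0$ uniformly by (D2). We have

$$(1+u)\ln(1+u)=u+u^2/2+O(|u|^3),\qquad (1+u)\ln^2(1+u)=O(u^2).$$

By (D1), under $P_1$ the mean of $\Lambda$ is therefore at most $((1-\varepsilon)^2+o(1))\ln\ln n$, and its variance is $O(\ln\ln n)$. Chebyshev's inequality gives $P_1(\Lambda>(1-\varepsilon)\ln\ln n)\to0$. The data before $I_k$ have the same law under both measures, so

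$$P_1(E_k)\le P_0(p_k>1/\ln n)+P_1\bigl(\Lambda>(1-\varepsilon)\ln\ln n\bigr)+\frac{(\ln n)^{1-\varepsilon}}{\ln n}\longrightarrow0.$$

Outside $E_k$, the answered times in $I_k$ contribute at least $(1-\varepsilon)\rho_n$ to $\rho_n$.

Under $P_1$, the value $h(t)$ is independent of the values and data before $t$. By (D3), the loss at an answered time $t\in I_k$ has conditional mean at least $(1-\varepsilon)\rho_{n,t}$. Multiply this loss by a factor in $[0,1]$, determined by the past, that makes its conditional mean exactly $(1-\varepsilon)\rho_{n,t}$. The scaled losses lie in $[0,1]$. Their sum minus the sum of their conditional means is thus a martingale with variance at most $\rho_n$. By Chebyshev's inequality, with $P_1$-probability tending to $1$,

$$V_n\ge(1-\varepsilon)^2\rho_n-\varepsilon\rho_n>(1-3\varepsilon)\rho_n.$$

Averaging over $h$, some possible value $\tau$ of $h$ satisfies (2) when $k$ is large. □ (Claim 7)

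Condition (2) is recursively enumerable in $\tau$ and rational $\varepsilon$. Indeed, there are finitely many data sequences of length $n$, their probabilities are computable rationals, and $V_n$ counts only computations that halt.

Start with the empty sequence. At stage $s\ge3$, search for a proper extension satisfying (2) with $\varepsilon=2^{-s}$. By Claim 7 each search ends, so the union of the extensions is a target $f$. By Borel–Cantelli, a.s. the event in (2) occurs at all but finitely many stages. Since $L_n^0\ge V_n$, the theorem follows. □ (Theorem 6)

## 4 Predicting Near Future Values at Least Cost

The learner will test a program by betting against its predictions. The next definition describes the bets.

**Definition 8** A *gauge* is a concave nondecreasing function $\Gamma:(0,\infty)\to(0,\infty)$ such that $\Gamma(r)/\sqrt r$ is nonincreasing.

A channel *has scores for* $\Gamma$ if there is a constant $c>0$ with the following property. Uniformly in an integer $j\ge2$ and a rational $r\in(0,2^{-j}]$, one can compute, to any precision, a function $g:A\times B\to\mathbb R$ such that:

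(S1) $E_ag(a,\cdot)=0$ for all $a$, and $|g|\le c\sqrt{jr}$.

(S2) There are $\alpha,\beta\ge0$ with $\alpha r/2+\beta\le(1+1/j)\Gamma(r)$ and, for all $a,b$,

$$d^2(a,b)\le\alpha\bigl(E_bg(a,\cdot)-\tfrac12E_ag(a,\cdot)^2\bigr)+\beta .$$

**Theorem 9** *Suppose a channel has scores for a gauge $\Gamma$, and put $C(n)=n\,\Gamma(2\ln\ln n/n)$. Then there is a general purpose machine $\mathbf M$, responsive at every $z$, such that for every target $f$ and every $z$, a.s. $\limsup_nL_n^z(\mathbf M,f)/C(n)\le1$.*

PROOF. The machine follows whichever acceptable program halts first. Two devices control the cost. First, programs that disagree substantially are compared directly, so between eliminations the machine behaves almost as if it followed one program. Second, every elimination starts new tests, which are at first much stricter than the old ones. A second wrong program at the same scale is therefore caught cheaply.

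*Epochs and tests.* For $j\ge2$ let $T_j=2^{2^{j^6}}$. *Epoch $j$* is $[T_j,T_{j+1})$. Note that $\ln\ln T_j\ge j^6/2$, and $T_{j-1}\le\sqrt{T_j}$ for $j\geq 3$.

For $s\le u$ in epoch $j$, let $m=m(s,u)$ be the least $m\ge1$ with $u\le s(1+j^{-2})^m$. Put

$$\ell(s,u)=s(1+j^{-2})^m-s,\qquad H(s,u)=j^4+\lceil(1+1/j)\ln m\rceil,\qquad r(s,u)=\frac{2H(s,u)}{\ell(s,u)}.$$

Then

$$u-s\le\ell(s,u)\le u-s+u/j^2. \tag{4}$$

Also $\ell\ge sm/j^2$ and $H\le3j^4m$, so $r\le6j^6/T_j\le2^{-j}$. Let $g$ be the score for $(j,r)$, and put

$$G(a,y)=g(a,y)-\ln E_ae^{g(a,\cdot)}.$$

Thus $E_ae^{G(a,\cdot)}=1$, and $G$ depends on $u$ only through $m$. If $\varphi_i$ is defined on $[s,u)$, put

$$S_i(s,u)=\sum_{s\le x<u}G(\varphi_i(x),Y_x).$$

*The procedure.* At the start of epoch $j$, the programs $0,\ldots,j-1$ are *live*, and $T_j$ is the only *mark*. Nothing is retained from earlier epochs. Steps $t=T_j,T_j+1,\ldots$ of the epoch are performed in order. A step need not end.

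Step $t$

1. Dovetail the live programs until one of them, $i$, is found to be defined on $[T_j,t+j)$.
2. (Audit.) For every mark $s$ and every $u\in(s,t]$, compute $S_i(s,u)$ to within $1/2$. If some result exceeds $H(s,u)+1/2$, kill $i$ and go to 5.
3. (Duel.) Check whether some live $i'\ne i$ was followed at a step $t'<t$ of this epoch with $\sum_{T_j\le x<t'}d^2(\varphi_i(x),\varphi_{i'}(x))\ge j$. If so, take the least such $i'$, and the least $u$ for which the sum over $[T_j,u)$ is at least $j$. Kill whichever of $i,i'$ gives the data on $[T_j,u)$ the smaller likelihood, killing $i$ in a tie, and go to 5.
4. *Follow* $i$: set $i_t=i$ and end the step.
5. Make $t$ a mark and return to 1.

End step $t$

Step $t$ reads only $Y[t]$. For $t$ in epoch $j$, let $\mathbf M(Y[t])$ be the following program. On $x\in[t,t+j)$, simulate steps $T_j,\ldots,t$ and output $\varphi_{i_t}(x)$. On other arguments, run the conjecture made on $Y[t]$ by the general purpose machine of Theorem 4. For $t<T_2$, use that conjecture everywhere. Each conjecture has been changed at finitely many arguments, so $\mathbf M$ is general purpose.

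Fix a target $f=\varphi_e$ and $z\in N$. For fixed $s$ and $u$, let $\Delta_i(s,u)$ be the expectation of $S_i(s,u)$.

**Claim 10** *Almost surely, the following hold in all sufficiently late epochs $j$.*

*(a) Program $e$ is never killed, and every step ends.*

*(b) If $s$ is a mark and $i$ is followed at a step $t>s$, then $\Delta_i(s,t)<(1+1/j)H(s,t)+1$.*

PROOF. Let $j>e$. The epoch has at most $j+1$ marks. Whether its $k$-th mark equals $s$ is determined by $Y[s]$. Conditioning on this event therefore leaves the law of $Y_s,Y_{s+1},\ldots$ unchanged.

Condition on such a mark $s$, and fix $m$. For the corresponding $G$, the process $\exp\sum_{s\le x<u}G(f(x),Y_x)$ is a martingale in $u$ starting at $1$. An audit kills $e$ only if some $S_e(s,u)$ exceeds $H(s,u)$. Summing Ville's inequality over marks and over $m$, this has probability at most

$$(j+1)\sum_{m\ge1}e^{-j^4}m^{-1-1/j}\le(j+1)^2e^{-j^4}.$$

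The interval used in a duel between $e$ and a given program does not depend on the data. Apply Markov's inequality to the square root of the likelihood ratio on that interval. By (1), program $e$ loses with probability at most $e^{-\gamma j}$. There are fewer than $j$ opponents. If $e$ is never killed, every search in instruction 1 ends. Every return to instruction 1 kills a program, so every step then ends.

For (b), condition on a mark $s$ and fix $i<j$. Let $u>s$ be least in the epoch such that $\varphi_i$ is defined on $[s,u)$ and $\Delta_i(s,u)\ge(1+1/j)H(s,u)+1$. If there is no such $u$, there is nothing to prove. Given $s$, the number $u$ does not depend on the data.

If (b) fails for $s$, $i$ and some $t$, then $u\le t$, and $i$ passed the audit for $(s,u)$. Hence

$$S_i(s,u)\le H+1\le\Delta_i(s,u)-H/j.$$

The sum has at most $\ell$ terms, each in an interval of length $2c\sqrt{jr}$. Since $r\ell=2H$, Hoeffding's inequality bounds the probability by

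$$\exp\Bigl(-\frac{2(H/j)^2}{4c^2jr\ell}\Bigr)=\exp\Bigl(-\frac{H}{4c^2j^3}\Bigr)\le e^{-j/(4c^2)}.$$

There are at most $j(j+1)$ choices of a program and a mark. All the resulting bounds are summable in $j$, and Borel–Cantelli gives the claim. □ (Claim 10)

In particular $\mathbf M$ is responsive at $z$. From now on we consider only epochs $j>z$ in which Claim 10 holds. A *stretch* is an interval $[s,t]$ in one epoch such that $s$ is a mark and $(s,t]$ contains no mark. Put

$$W(\ell,H)=\ell\,\Gamma(2H/\ell).$$

This function is homogeneous of degree one and nondecreasing in $H$. It is superadditive because $\Gamma$ is concave. Because $\Gamma(r)/\sqrt r$ is nonincreasing, it also satisfies

$$W(\theta\ell,H)\le\sqrt\theta\,W(\ell,H)\qquad(0<\theta\le1). \tag{5}$$

In particular it is nondecreasing in $\ell$. We have $C(n)=W(n,\ln\ln n)\ge\Gamma(1)\lambda(n)$ for large $n$.

**Claim 11** *The times in a stretch $[s,t]$ of epoch $j$ contribute to $L^z$ at most*

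$$(1+O(1/j))\,W\bigl(\ell(s,t),H(s,t)\bigr)+O(j^3),$$

*where the implied constants do not depend on $j$ or on the stretch.*

PROOF. Let $i=i_t$, and let $\ell,H,r,g,G,\alpha,\beta$ belong to $(s,t)$. By (S1),

$$\ln E_ae^{g(a,\cdot)}=\tfrac12E_ag(a,\cdot)^2+O((jr)^{3/2}).$$

Since $\alpha r=O(\Gamma(r))$ and $r\le2^{-j}$, condition (S2) gives

$$d^2(a,b)\le\alpha E_bG(a,\cdot)+\beta+O(\Gamma(r)/j).$$

Sum this over $[s,t)$ with $a=\varphi_i(x)$ and $b=f(x)$. By Claim 10(b), (4) and $H=r\ell/2$,

$$\sum_{s\le x<t}d^2(\varphi_i(x),f(x))\le(1+2/j)\alpha H+\ell\beta+O(\ell\,\Gamma(r)/j)\le(1+O(1/j))W(\ell,H). \tag{6}$$

Extending the sum to $[s,t+j)$ adds at most $j$.

No program is killed after step $s$ ends and before step $t$ ends. So every $i'\neq i$ followed in the stretch is still live when $i$ is followed at step $t$. Let $t'$ be the last time in the stretch at which $i'$ is followed. No duel was due at step $t$, so the sum of $d^2(\varphi_i(x),\varphi_{i'}(x))$ over $[T_j,t')$ is less than $j$. Over $[T_j,t'+j)$ it is less than $2j$. Summing over the programs $i'$ gives

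$$\sum_{s\le v\le t}d^2\bigl(\varphi_{i_v}(v+z),\varphi_i(v+z)\bigr)\le2j^2. \tag{7}$$

Combine (6) and (7), using the triangle inequality and $(\xi+\zeta)^2\le(1+1/j)\xi^2+(1+j)\zeta^2$. □ (Claim 11)

Let $n$ lie in a late epoch $j$. The times before $T_{j-1}$ contribute at most $\sqrt n=o(C(n))$. The marks divide $[T_{j-1},n)$ into at most $2j+1$ stretches. Their additive terms in Claim 11 total $O(j^4)=o(C(n))$.

For each of these stretches, $m\le1+2j^2\ln n$. Since $j^6\le2\ln\ln n$, it follows that $H\le(1+o(1))\ln\ln n$, uniformly over the stretches.

A stretch with $t\le n/j^4$ has $\ell\le2n/j^4$. By (5) it has $W(\ell,H)=O(C(n)/j^2)$. All such stretches together contribute $o(C(n))$.

Among the remaining stretches, at most one has $s\le n/j^4$. Each of the others has $t/s\le j^4$, hence $m=O(j^2\ln j)$ and $H=O(j^4)$. Summing over the remaining stretches, and using (4), we obtain

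$$\sum H\le(1+o(1))\ln\ln n+O(j^5)=(1+o(1))\ln\ln n,\qquad \sum\ell\le n+O(n/j).$$

By superadditivity, monotonicity and homogeneity,

$$\sum W(\ell,H)\le W\Bigl(\sum\ell,\sum H\Bigr)\le(1+o(1))\,C(n).$$

The theorem follows from Claim 11. □ (Theorem 9)

## 5 Exact Costs Achievable by General Purpose Learners

We now construct disguises and scores for which the bounds of Theorems 6 and 9 coincide.

**Lemma 12** *Let $K>0$. Suppose a bounded computable $g^*:A\times B\to\mathbb R$ satisfies, for all $a,b$,*

$$E_ag^*(a,\cdot)=0,\qquad E_ag^*(a,\cdot)^2\le1,\qquad d^2(a,b)\le K\,E_bg^*(a,\cdot).$$

*Then the channel has scores for $\Gamma(r)=K\sqrt r$, for which $C(n)=K\lambda(n)$.*

PROOF. Take $g=\sqrt r\,g^*$, $\alpha=K/\sqrt r$ and $\beta=K\sqrt r/2$. □

**Theorem 13** *Fix a finite channel, with constant $\kappa$.*

*(a) If $\kappa<\infty$, there is a general purpose machine such that, for every target and every $z$, a.s. $\limsup_nL^z_n/\lambda(n)\le\kappa$.*

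*(b) For every machine and every $z$, there is a target on which $\limsup_nL_n^z/\lambda(n)\ge\kappa$ with positive probability. If the machine is responsive at $z$, the probability can be taken to be $1$.*

PROOF. Part (b) is immediate for machines that are not responsive at $z$, by the remark after Definition 2. For the rest we distinguish three cases.

*Case 1: $0<\kappa<\infty$.* Every $\nu\ne\delta_a$ is a dilution of a distribution vanishing at $a$. Hence $D(a,\nu)\le\kappa\chi(a,\nu)$ for all $a,\nu$.

Fix $a$, and let $A'$ be the set of $b$ for which the support of $Q_b$ is contained in that of $Q_a$. Let $\mathcal G$ be the compact convex set of functions $g$ on the support of $Q_a$ with $E_ag=0$ and $E_ag^2\le1$. For $\nu$ on $A'$, Cauchy–Schwarz gives $\max_{g\in\mathcal G}E_\nu g=\chi(a,\nu)$. By the minimax theorem,

$$\max_{g\in\mathcal G}\min_{b\in A'}\bigl(\kappa E_bg-d^2(a,b)\bigr)=\min_{\nu\text{ on }A'}\bigl(\kappa\chi(a,\nu)-D(a,\nu)\bigr)\ge0.$$

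Extend a maximizer by a large constant outside the support of $Q_a$. Then $d^2(a,b)\le\kappa E_bg$ also holds for $b\notin A'$.

Thus the finitely many conditions of Lemma 12 are solvable with $K=\kappa$. The number $\kappa$ is definable from rationals in the real field, so it is algebraic. The conditions therefore have an algebraic solution, which is computable. Theorem 9 gives (a).

For (b), take $(a,\nu)$ attaining the minimum that defines $\kappa$. Choose computable rationals $\theta_n\sim\kappa\lambda(n)/n$, and put

$$a_{n,t}=a,\qquad \nu_{n,t}=\theta_n\nu+(1-\theta_n)\delta_a,\qquad \rho_{n,t}=\theta_n.$$

Then $\chi(a,\nu_{n,t})=\theta_n/\kappa$, which gives (D1) and (D2). Condition (D3) holds once $\theta_n\le1/2$, and (D4) is clear. Since $\rho_n\sim\kappa\lambda(n)$, Theorem 6 applies.

*Case 2: $\kappa=\infty$.* Here $Q_\nu=Q_a$ for some $\nu$ with $\nu(a)=0$. Use the preceding disguise with $\theta_n=1/2$. Theorem 6 gives a target with $\limsup L^z_n/n\ge1/2$ a.s.

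*Case 3: $\kappa=0$.* Only (a) needs proof. There is $\pi>0$ such that, whenever $b\ne a$, the law $Q_b$ gives mass at least $\pi$ to observations impossible under $Q_a$.

Use the procedure of Theorem 9 without duels. Let the audit kill a program exactly when it gives probability $0$ to an observation of the epoch. A correct program is a.s. never killed. The probability that some program $i<j$ has $j$ errors in epoch $j$, with none of the first $j$ producing such an observation, is at most $j(1-\pi)^j$. This is summable.

So a.s., in late epochs, a program followed at step $t$ has fewer than $2j$ errors in $[T_j,t+j)$. Epoch $j$ then contributes at most $2j^2$ to $L^z$. For $n$ in epoch $j$ we get $L^z_n=O(j^3)=o(\lambda(n))$. □

**Corollary 14** *If binary values are flipped independently with a rational probability $p\in(0,1/2)$, then Theorem 13 holds with $\kappa=\sqrt{p(1-p)}/(1-2p)$.*

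PROOF. For either value $a$ we have $\chi^2(a,\delta_{1-a})=(1-2p)^2/(p(1-p))$. □

For infinite families the order of growth itself depends on the family. The two bounds still coincide.

**Theorem 15** *Fix a regular channel, and put $C(n)=n\,\Omega(2\ln\ln n/n)$.*

*(a) There is a general purpose machine, responsive at every $z$, such that for every target and every $z$, a.s. $\limsup_nL_n^z/C(n)\le1$.*

*(b) For every machine responsive at $z$, there is a target on which a.s. $\limsup_nL_n^z/C(n)\ge1$.*

*If $\Omega(r)\to0$ as $r\to0$, the inequality in (b) holds with positive probability on some target for every machine.*

PROOF. The function $\Omega$ is concave and nondecreasing by definition. Dilution shows that it is positive and that $\Omega(\theta^2r)\ge\theta\,\Omega(r)$ for $0<\theta\le1$. So $\Omega$ is a gauge.

We check that it is computable. For rational $\alpha>0$ put

$$\beta^*(\alpha)=\sup_{a,\nu}\bigl(D(a,\nu)-\alpha\chi^2(a,\nu)/2\bigr).$$

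The expression depends on $\nu$ only through the averages of $Q_b$ and $\|Q_b\|^2$. By Carathéodory's theorem, distributions with at most $|B|+2$ atoms suffice. Since $Q_a\ge\pi$, the expression has a computable Lipschitz constant in $Q_a$, the atoms and their weights. The nets therefore allow us to compute $\beta^*(\alpha)$.

A supporting line of $\Omega$ at $r$ gives $\alpha_0,\beta_0\ge0$ such that

$$\alpha_0r/2+\beta_0=\Omega(r),\qquad D(a,\nu)\le\alpha_0\chi^2(a,\nu)/2+\beta_0\quad\text{for all }a,\nu. \tag{8}$$

Thus $\Omega(r)=\inf_\alpha(\alpha r/2+\beta^*(\alpha))$, which approximates $\Omega(r)$ from above. Enumerating rational combinations that satisfy the constraint of Definition 3(b) strictly approximates it from below.

**Claim 16** *The channel has scores for $\Omega$.*

PROOF. Given $j$ and $r$, search for positive rationals $\alpha,\beta$ with

$$\beta^*(\alpha)<\beta<2j\alpha r,\qquad \alpha r/2+\beta<(1+1/j)\Omega(r).$$

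They exist by (8): take $\alpha$ slightly above $\alpha_0+\Omega(r)/(jr)$ and $\beta$ slightly above $\beta_0$.

Fix $a$, and let $\mathcal G=\{g:B\to\mathbb R\mid E_ag=0,\ |g|\le1/\pi\}$. For every $\nu$,

$$\max_{g\in\mathcal G}\bigl(E_\nu g-\tfrac12E_ag^2\bigr)=\chi^2(a,\nu)/2,$$

the maximum being attained at $g=Q_\nu/Q_a-1$. Apply the minimax theorem to each finite subset of $A$, and then use compactness of $\mathcal G$. We obtain $g\in\mathcal G$ with

$$\inf_b\Bigl(\alpha\bigl(E_bg-\tfrac12E_ag^2\bigr)-d^2(a,b)\Bigr)\ge-\beta^*(\alpha)>-\beta .$$

The infimum is continuous in $g$, so it also exceeds $-\beta$ for some rational $g$ with $E_ag=0$. The nets make the infimum computable. We can therefore find such a $g$ by search, uniformly in $a$, and take it as $g(a,\cdot)$. This gives (S2).

Putting $b=a$ yields $E_ag^2\le2\beta/\alpha\le4jr$. Hence $|g|\le2\sqrt{jr/\pi}$, which gives (S1). □ (Claim 16)

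**Claim 17** *The channel has a disguise with $\rho_n\ge(1-o(1))C(n)$.*

PROOF. Put $r=2\ln\ln n/n$. Search for a rational convex combination of at most three pairs $(a_i,\nu_i)$, with rational $\nu_i$, such that

$$\sum_i\theta_i\chi_i^2<r,\qquad \sum_i\theta_iD_i>(1-1/n)\Omega(r).$$

Here $\chi_i=\chi(a_i,\nu_i)$ and $D_i=D(a_i,\nu_i)$. Such a combination exists by dilution, continuity and Carathéodory's theorem in the plane. Since $\Omega$ is a gauge,

$$D_i\le\Omega(r)\max\{1,\chi_i/\sqrt r\}. \tag{9}$$

Discard the pairs with $\chi_i>n^{-1/4}$. For large $n$, by (9), their contribution to $\sum\theta_iD_i$ is at most

$$\Omega(r)\,\frac{n^{1/4}}{\sqrt r}\sum_i\theta_i\chi_i^2\le\Omega(r)\,n^{1/4}\sqrt r=o(\Omega(r)).$$

List $\lfloor\theta_in\rfloor$ copies of each remaining pair. Fill the list to length $n$ with pairs of the form $(a,\delta_a)$. These are the pairs $(a_{n,t},\nu_{n,t})$. Condition (D1) holds, and (D2) follows from $|Q_\nu/Q_a-1|\le\chi(a,\nu)/\sqrt\pi$.

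For the pair $(a,\nu)$ at position $t$, put

$$\rho_{n,t}=\tfrac12\sum_b\nu(b)\|Q_b-Q_\nu\|^2=D(a,\nu)-\tfrac12\|Q_\nu-Q_a\|^2.$$

The mean minimizes squared error, so (D3) holds. Also $\|Q_\nu-Q_a\|^2\le\chi^2(a,\nu)$. Therefore

$$\rho_n\ge(1-o(1))C(n)-3-\ln\ln n=(1-o(1))C(n).$$

Finally, (9) gives $\rho_{n,t}^2\le\Omega(r)^2(1+\chi^2(a_{n,t},\nu_{n,t})/r)$. Hence $\sum_t\rho_{n,t}^2\le2n\,\Omega(r)^2$, which gives (D4). □ (Claim 17)

Theorems 9 and 6 now give (a) and (b). If $\Omega(r)\to0$, then $C(n)=o(n)$, and the remark after Definition 2 covers the machines that are not responsive. □ (Theorem 15)

**Corollary 18** *For every integer $q\ge1$ there is a regular channel whose cost $C(n)$ has order $n^{1-1/(2q)}(\ln\ln n)^{1/(2q)}$.*

PROOF. Let $A$ be the set of rationals between $-1$ and $1$, and put

$$Q_a=\Bigl(\tfrac13+\tfrac a{10},\ \tfrac13+\tfrac{a^{2q}}{10},\ \tfrac13-\tfrac{a+a^{2q}}{10}\Bigr).$$

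Then $d(a,b)$ has order $|a-b|$. For $a=0$ and $\nu$ uniform on $\{-\eta,\eta\}$, the quantities $D$ and $\chi^2$ have orders $\eta^2$ and $\eta^{4q}$. So $\Omega(r)$ is at least a constant times $r^{1/(2q)}$ for small $r$.

Conversely, for some $c_q>0$,

$$b^{2q}-a^{2q}-2qa^{2q-1}(b-a)\ge c_q(b-a)^{2q}.$$

By homogeneity it suffices to take $b-a=1$. The left side is then an everywhere positive polynomial in $a$, so it has a positive minimum. The $\nu$-average of the left side is $O(\chi(a,\nu))$. Jensen's inequality gives $D=O(\chi^{1/q})$, and concavity gives $\Omega(r)=O(r^{1/(2q)})$. □

Our last example is neither finite nor regular. In the *$k$-toss channel*, the values are the rationals between $0$ and $1$, and $d(a,b)=|a-b|$. An observation consists of $k$ independent tosses of a coin of bias $a$. Condition (1) holds with $\gamma=1/4$.

**Theorem 19** *For the $k$-toss channel with $k\ge2$, both conclusions of Theorem 13 hold with $\kappa=1/\sqrt{8k(k-1)}$.*

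PROOF. For $y\in\{0,1\}^k$ put

$$g^*(a,y)=\frac1{\kappa\binom k2}\sum_{1\le u<v\le k}(y_u-a)(y_v-a).$$

Then $\kappa E_bg^*(a,\cdot)=(a-b)^2$. The products are orthogonal under $Q_a$, so

$$E_ag^*(a,\cdot)^2=\frac{a^2(1-a)^2}{\kappa^2\binom k2}\le1.$$

Lemma 12 and Theorem 9 give the upper bound.

For the lower bound take $a=1/2$ and $\nu$ uniform on $\{1/2-\eta,1/2+\eta\}$. Then $D(u,\nu)\ge\eta^2$ for all $u$, and as $\eta\to0$,

$$\chi^2(a,\nu)=\tfrac12\bigl((1+4\eta^2)^k+(1-4\eta^2)^k\bigr)-1=(1+o(1))\,\eta^4/\kappa^2.$$

Choose computable rationals $\eta_n$ with $\eta_n^2\sim\kappa\lambda(n)/n$. Using the corresponding pair at every $t<n$, with $\rho_{n,t}=\eta_n^2$, gives a disguise with $\rho_n\sim\kappa\lambda(n)$. Theorem 6 and the remark after Definition 2 complete the proof. □

## 6 Conclusions

General purpose learning survives random noise, but its near future cost can change sharply. For finite, regular and $k$-toss channels we determined the optimal constant in the almost sure cost. Whenever a disguise matches the scores, this cost is the loss that can be hidden among $n$ observations within a total $\chi^2$ budget of $2\ln\ln n$. It is a cost of computability, since an oracle for the halting problem reduces it to a bounded amount.

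The bounds are asymptotic, and we make no claim of efficiency. The upper bounds assume that the channel is known and that the target is fixed before the noise is drawn. The second assumption is used in Claim 10, where certain intervals must not depend on the data. We leave open the exact cost when the next value may depend computably on earlier observations.
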